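# Small additive noise at convex bodies and curved corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform law on a known set in $\mathbb R^d$ is observed with additive noise of scale $b$. For polytopes, Schubr proved under a $k$th moment condition that noise laws whose normal projections first differ in codimension $k$ give squared Hellinger distance of order $b^k$, with a tangent-cone coefficient and a Poisson limit experiment. We extend this theorem beyond flat faces and locate where it stops. For $k\le2$ it holds at every convex body under the same moment condition, with no boundary regularity. For every $k$ it holds at every smooth curved polytope, convex or not, when the noise laws differ by Schwartz functions. Both limits are uniform over infinite families that satisfy these conditions uniformly. For each $3\le k\le d$ the theorem fails at some convex body. Over all convex bodies and pairs of distinct noise laws of finite variance, the exponents that occur are exactly $\{1\}\cup[2,d]$.

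**Contents**

1. Introduction
2. Tangent-cone experiments at convex bodies
3. Curved polytopes at every order
4. Fractional orders at convex bodies

## 1 Introduction

Suppose we see $U+bZ$, where $U$ is uniform on a known set $K$, the scale $b$ is small, and the law of $Z$ is unknown. For a polytope, Schubr [1, Theorem 3.1] determined exactly how well two noise laws can be distinguished. If their normal projections first differ on faces of codimension $k$, and their difference has a finite $k$th absolute moment, then $b^{-k}H^2$ converges to an integral of tangent-cone profiles. Finite families of such laws have a Poisson limit experiment at sample sizes of order $b^{-k}$. The proof expands the indicator of $K$ over finitely many flat facets, on which matching projections cancel exactly. On a curved boundary the cancellation is only approximate, and the errors occupy sets much larger than a neighborhood of the codimension-$k$ stratum.

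We control these errors in two settings and show that they can dominate in general. Section 2 treats every convex body at orders one and two, under the moment condition of [1]. Section 3 treats every order at smooth curved polytopes, for noise laws that differ by Schwartz functions. We do not decide whether this smoothness of the noise is necessary. Section 4 constructs convex bodies with every exponent in $(2,d]$, so that the restriction on the order in Section 2 cannot be removed.

## 2 Tangent-cone experiments at convex bodies

A convex body may have dense singular points and a singular curvature measure. At orders one and two the tangent cones nevertheless carry all of the leading information. At every order they give a lower bound.

### 2.1 Results

Let $d\ge2$. The set $K\subset\mathbb R^d$ is a convex body (compact and convex, with nonempty interior) or a curved polytope as defined in Section 3. For $U$ uniform on $K$ and independent $Z\sim P$, write $q_{b,P}$ for the density of $U+bZ$. We use $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\langle z\rangle=(1+|z|^2)^{1/2}$.

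For $x\in K$, let $K_x$ be the closed tangent cone and $L_x$ the orthogonal complement of the largest linear subspace in $K_x$. For convex $K$, the space $L_x$ is the span of the normal cone. Let $\pi_x$ be the orthogonal projection onto $L_x$, and put
$$C_x=K_x\cap L_x,\qquad \Sigma_k=\{x\in K:\dim L_x=k\},\qquad \mathcal E_k=\{(x,t):x\in\Sigma_k,\ t\in L_x\}.$$
Give $\mathcal E_k$ the measure $dm_k=d\mathcal H^{d-k}(x)\,dt$, where $\mathcal H$ is Hausdorff measure. Define
$$S_P(x,t)=P\{z:t-\pi_xz\in C_x\},\qquad I_k(P,Q)=\frac1{|K|}\int_{\mathcal E_k}\big(\sqrt{S_P}-\sqrt{S_Q}\big)^2\,dm_k .$$
Two laws *agree below order $k$* if, for each $1\le j<k$, their images under $\pi_x$ coincide for $\mathcal H^{d-j}$-almost every $x\in\Sigma_j$.

**Theorem 2.1.** *Let $K$ be any convex body and $k\in\{1,2\}$, or let $K$ be a polytope and $1\le k\le d$. Let $\mathcal P$ be a family of noise laws, possibly infinite and possibly singular, that agree pairwise below order $k$. Suppose that for some $P_0\in\mathcal P$,*
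$$\tau(R):=\sup_{P\in\mathcal P}\int_{|z|>R}|z|^k\,d|P-P_0|(z)\longrightarrow0\qquad(R\to\infty).$$

(i) *Uniformly in $P,Q\in\mathcal P$,*
$$\lim_{b\downarrow0}b^{-k}H^2(q_{b,P},q_{b,Q})=I_k(P,Q)<\infty.$$
*The limit is positive exactly when $\pi_xP\ne\pi_xQ$ on a subset of $\Sigma_k$ of positive measure.*

(ii) *If $Nb^k\to\lambda\in(0,\infty)$, the experiments of $N$ independent observations, indexed by all of $\mathcal P$, converge in Le Cam distance to a Poisson process on $\mathcal E_k$ with intensity $\lambda|K|^{-1}S_P\,dm_k$.*

**Theorem 2.2.** *For every convex body and arbitrary noise laws $P,Q$,*
$$\liminf_{b\downarrow0}b^{-k}H^2(q_{b,P},q_{b,Q})\ge I_k(P,Q),\qquad1\le k\le d.$$
*If $P\ne Q$, some $I_k(P,Q)$ is positive. In particular $H^2\ge cb^d$ for small $b$.*

For a polytope and a finite family, Theorem 2.1 is [1, Theorem 3.1]. For polytopes we add only the uniformity, and we use the localization estimate proved there. The case $k=1$ for smooth positively curved bodies and compactly supported bounded noise densities is contained in [1, Theorem 6.7]. We also take from [1] the cropping argument for the Poisson limit and the use of the covariogram to compute $L^2$ norms.

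Khmaladze and Weil [3] obtained Poisson limits in a thin shell around a general convex body, and Einmahl and Khmaladze [4] obtained Gaussian limits. These concern the shell as a whole, as does our case $k=1$. Edge terms in the covariogram of a piecewise smooth body are classical in small-angle scattering [6]. De Fazio and Miranda [5] give a second-order heat content expansion with a ridge term for sets of positive reach. Our case $k=2$ needs a directional expansion, together with an estimate where the densities are small.

### 2.2 Windows on rectifiable strata

This subsection and Section 2.4 apply to both classes of sets. For a convex body, $\Sigma_k$ is a countably $(d-k)$-rectifiable Borel set [7, Remark 4.15]. For a curved polytope it is a smooth manifold. Thus $\mathcal H^{d-k}(\Sigma_j)=0$ for $j>k$.

Up to a null set, $\Sigma_k$ is a disjoint union of compact sets $A_1,A_2,\dots$, where $A_i$ lies in the graph of a $C^1$ map from $E_i^\perp$ to a $k$-dimensional subspace $E_i$. At a density point of $A_i$, the tangent plane of the graph is a linear subspace of $K_x$ of dimension $d-k$. It is therefore $L_x^\perp$. After refining the decomposition, we may assume this at every point of $A_i$.

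For $x\in A_i$ and $t\in L_x$, let $s\in E_i$ solve $\pi_xs=t$, and put $\iota_b(x,t)=x+bs$. Define
$$A^r=A_1\cup\dots\cup A_r,\qquad\mathcal W_r=\{(x,t):x\in A^r,\ |t|\le r\},\qquad W_{r,b}=\iota_b(\mathcal W_r).$$
For fixed $r$ and small $b$, the map $\iota_b$ is injective on $\mathcal W_r$. It carries $b^km_k$ exactly to Lebesgue measure, because the area factor of the graph is the reciprocal of the Jacobian of $\pi_x:E_i\to L_x$.

**Lemma 2.3.** *For fixed $r$, locally uniformly in $z$,*
$$\int_{\mathcal W_r}\big|\mathbf 1_K(\iota_b(x,t)-bz)-\mathbf 1_{C_x}(t-\pi_xz)\big|\,dm_k\longrightarrow0 .$$
*Hence $|K|\,q_{b,P}\circ\iota_b\to S_P$ in $L^1(\mathcal W_r)$, uniformly over any tight family.*

*Proof.* The functions $w\mapsto\mathbf 1_K(x+bw)$ converge to $\mathbf 1_{K_x}$ locally uniformly off $\partial K_x$. Along any sequence $z_b\to z$, the integrand therefore tends to zero unless $t-\pi_xz\in\partial C_x$. This is a null set of $t$, so bounded convergence applies. Integration in $z$ gives the second assertion. □

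The profile determines the projected law. Indeed $S_P-S_Q=\mathbf 1_{C_x}*\kappa$ with $\kappa=\pi_x(P-Q)$. Suppose this vanishes while $\widehat\kappa\ne0$ on a ball. By Wiener's lemma, every Schwartz function with spectrum in that ball has the form $\kappa*\psi$ with $\psi\in L^1$. The Fourier transform of $\mathbf 1_{C_x}$ then vanishes on the ball. Since $C_x$ is pointed, that transform is the boundary value of a nonzero holomorphic function in a tube. Such a boundary value cannot vanish on an open set [10, Theorem 3.1.15]. This proves the positivity criterion in Theorem 2.1(i).

### 2.3 The lower bound

Lemma 2.3 and the inequality $(\sqrt p-\sqrt q)^2\le|p-q|$ give the Hellinger limit on each window. Letting $r\to\infty$ proves the inequality in Theorem 2.2.

Suppose $P\ne Q$. The set $\mathcal O$ of unit vectors along which their one-dimensional projections differ is nonempty, and it is open by continuity of characteristic functions. Among boundary points having an outer normal $n\in\mathcal O$, choose $x$ with $k=\dim L_x$ minimal.

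Project $K$ onto $L_x^\perp\oplus\mathbb Rn$, which has dimension $d-k+1$. At the image of $x$, the projected body has $n$ as its only unit normal. By upper semicontinuity of normal cones, all unit normals on a boundary neighborhood of that image belong to $\mathcal O$. The preimage of this neighborhood in $K$ has positive $\mathcal H^{d-k}$ measure, and each of its points has a normal in $\mathcal O$. By minimality it lies in $\bigcup_{j\ge k}\Sigma_j$, and the strata with $j>k$ are null. Thus $\pi_xP\ne\pi_xQ$ on a subset of $\Sigma_k$ of positive measure, and $I_k>0$. This proves Theorem 2.2.

### 2.4 Localization and the critical experiment

Put $\mu=P-P_0$ and $\nu=|\mu|$, and write
$$D(y)=\int\mathbf 1_K(y-bz)\,d\mu(z),\qquad V(y)=\int\mathbf 1_K(y-bz)\,d\nu(z).$$
Since $\nu\le P+P_0$, with the convention $0/0=0$,
$$\mathfrak h:=|K|\big(\sqrt{q_{b,P}}-\sqrt{q_{b,P_0}}\big)^2\le D^2/V\le|D|\le V.\tag{1}$$
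Constants below do not depend on $P\in\mathcal P$.

**Proposition 2.4.** *Conclusions (i) and (ii) hold for any tight family such that*
$$\epsilon_r:=\limsup_{b\downarrow0}\ \sup_{P\in\mathcal P}\ b^{-k}\int_{\mathbb R^d\setminus W_{r,b}}\mathfrak h\longrightarrow0\qquad(r\to\infty).\tag{2}$$

*Proof.* Apply Lemma 2.3 on $\mathcal W_{r'}\setminus\mathcal W_r$ and let $r'\to\infty$. This gives
$$\sup_P\int_{\mathcal E_k\setminus\mathcal W_r}\big(\sqrt{S_P}-\sqrt{S_{P_0}}\big)^2\,dm_k\le\epsilon_r.\tag{3}$$
Equations (2)–(3), the triangle inequality through $P_0$, and Lemma 2.3 prove (i).

For (ii), record only the marks $(x,t)$ of the observations in $W_{r,b}$. Each observation is recorded with probability $O_r(b^k)$. Replacing the binomial count by a Poisson count therefore costs $O_r(Nb^{2k})=o(1)$ in total variation. The resulting intensity $Nb^kq_{b,P}\circ\iota_b$ converges to $\lambda S_P/|K|$ in $L^1(\mathcal W_r)$, uniformly in $P$. Thus the cropped experiments converge.

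To rebuild the sample, draw the missing observations from $q_{b,P_0}$ conditioned on the complement of $W_{r,b}$, and order all points at random. The complement has probability at least $1/2$ under each law, so conditioning multiplies the squared Hellinger discrepancy by a bounded factor. Subadditivity over at most $N$ draws bounds the squared total variation error by $C\lambda\epsilon_r+o(1)$.

To rebuild the Poisson process, add independent points outside $\mathcal W_r$ with the intensity belonging to $P_0$. Poisson laws with intensities $f,f_0$ have affinity $\exp\{-\frac12\int(\sqrt f-\sqrt{f_0})^2\}$. By (3), the squared error is at most $C\lambda\epsilon_r$. None of these kernels depends on $P$. Let $b\downarrow0$ and then $r\to\infty$. □

For a polytope or curved polytope, (2) follows from
$$\lim_{T\to\infty}\limsup_{b\downarrow0}\ \sup_P\ b^{-k}\int_{\operatorname{dist}(y,\overline\Sigma_k)>Tb}\mathfrak h=0.\tag{4}$$
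Indeed, the Minkowski content of the closed rectifiable set $\overline\Sigma_k$ equals its Hausdorff measure [8, 3.2.39]. Also $b^{-1}\operatorname{dist}(\iota_b(x,t),\overline\Sigma_k)\to|t|$. For $r\ge T$, the part of the $Tb$-tube outside $W_{r,b}$ therefore has volume at most
$$b^k\{CT^k\mathcal H^{d-k}(\Sigma_k\setminus A^r)+o(1)\},$$
and $\mathfrak h\le1$ there.

The condition $\tau(R)\to0$ implies tightness. For polytopes, (4) is proved under this condition in [1, Section 3.2], even with $|D|$ in place of $\mathfrak h$. It remains to prove (2) for a general convex body and $k\le2$.

### 2.5 The covariogram to second order

After translation and scaling, assume that $K$ contains the unit ball. Write $n_x$ for the unit normal at $x\in\Sigma_1$. At $x\in\Sigma_2$, the normal cone has two extreme unit normals $n_1,n_2$, at an angle $\alpha_x\in(0,\pi)$. Put
$$\theta_x(v)=\frac{[(n_1\cdot v)(n_2\cdot v)]_-}{2\sin\alpha_x},$$
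where $a_-=\max(-a,0)$. Then
$$\theta_x(v)\le C\alpha_x|v|^2,\qquad\int_{\Sigma_2}\alpha_x\,d\mathcal H^{d-2}<\infty.\tag{5}$$
For the first bound, opposite signs give $|n_1\cdot v|+|n_2\cdot v|\le|n_1-n_2||v|$, whence $\theta_x(v)\le\frac14\tan(\alpha_x/2)|v|^2$. Moreover $\cos(\alpha_x/2)\ge1/|x|$, because $n_i\cdot x\ge1$. For the second bound, the nearest-point map from the unit neighborhood of $K$ onto $K$ is $1$-Lipschitz, and its fibre over $x$ is a sector of area $\alpha_x/2$. Eilenberg's inequality [8, 2.10.25] bounds the $\mathcal H^{d-2}$-integral of these areas by a multiple of the volume of the neighborhood.

**Lemma 2.5.** *For every convex body,*
$$|K\cap(K+v)|=|K|-\frac12\int_{\Sigma_1}|n_x\cdot v|\,d\mathcal H^{d-1}+\Theta(v),\qquad0\le\Theta(v)\le C|v|^2,$$
*and, locally uniformly in $v$,*
$$b^{-2}\Theta(bv)\longrightarrow\Theta_0(v):=\int_{\Sigma_2}\theta_x(v)\,d\mathcal H^{d-2}.$$

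*Proof.* Fix a unit vector $e$. Let $\Omega$ be the projection of $K$ onto $e^\perp$, and let $\ell$ be the concave chord-length function on $\Omega$. Fubini's theorem and Cauchy's projection formula give the identity with $\Theta(be)=\int_\Omega(b-\ell)_+$.

Let $h(u)$ be the distance from the origin to the supporting plane of $\Omega$ at $u\in\partial\Omega$, which is unique almost everywhere. In polar coordinates,
$$\frac{\Theta(be)}{b^2}=\int_{\partial\Omega}h(u)\int_0^{1/b}\Big(1-\frac{\ell((1-b\sigma)u)}b\Big)_+(1-b\sigma)^{d-2}\,d\sigma\,d\mathcal H^{d-2}(u).\tag{6}$$
By concavity, $\ell((1-\delta)u)/\delta$ is at least $\ell(0)\ge2$ and increases to some $a(u)\in[2,\infty]$ as $\delta\downarrow0$. Only $\sigma\le1/2$ contributes to (6). This proves the quadratic bound and gives the limit $\int_{\partial\Omega}h/(2a)$.

We identify this limit. If $a(u)<\infty$, then $\ell(u)=0$, so a single point $x\in K$ lies over $u$. Dilating about $x$ shows that $a(u)$ is the length of $K_x\cap(-x+\mathbb Re)$. This length is finite exactly when neither $e$ nor $-e$ belongs to $K_x$. Conversely, every point $x$ with that property is the only point of $K$ on its chord and projects to $\{a<\infty\}$. Such points are not in $\Sigma_1$, and those in higher strata than $\Sigma_2$ form an $\mathcal H^{d-2}$-null set.

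For $x\in\Sigma_2$, the property says that $c_i=n_i\cdot e$ have opposite signs. The vector $\xi=|c_2|n_1+|c_1|n_2$ is then a normal at $x$ orthogonal to $e$, and
$$a(u)=\frac{n_1\cdot x}{|c_1|}+\frac{n_2\cdot x}{|c_2|}=\frac{\xi\cdot x}{|c_1c_2|},\qquad h(u)=\frac{\xi\cdot x}{|\xi|},\qquad|\xi|=|\pi_xe|\sin\alpha_x .$$
Hence $|\pi_xe|\,h/(2a)=\theta_x(e)$. The projection along $e$ has Jacobian $|\pi_xe|$ on $L_x^\perp$, so the area formula gives the limit $\Theta_0(e)$.

For uniformity, let $F_b(e)$ denote (6) without the factor $(1-b\sigma)^{d-2}$. It decreases to $\Theta_0(e)$ as $b\downarrow0$, and $F_b(e)=(1+O(b))\,b^{-2}\Theta(be)$ uniformly in $e$. The function $\Theta$ is continuous, and so is $\Theta_0$ by (5). Given $\epsilon>0$, each point of the sphere thus has a neighborhood on which $F_{b'}<\Theta_0+\epsilon$ for some $b'$, and hence for all smaller $b'$. Compactness and homogeneity finish the proof. □

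### 2.6 Localization at orders one and two

For $k=1$, Lemma 2.5 gives
$$\|\mathbf 1_K(\cdot-bz)-\mathbf 1_K\|_1\le b\int_{\Sigma_1}|n_x\cdot z|\,d\mathcal H^{d-1}.$$
By Lemma 2.3, uniformly for $|z|\le r$, the window $W_{r,b}$ accounts for $b\int_{A^r}|n_x\cdot z|\,d\mathcal H^{d-1}+o(b)$ of this norm. Subtract, and use $|D|\le\int|\mathbf 1_K(\cdot-bz)-\mathbf 1_K|\,d\nu$. We obtain
$$\epsilon_r\le C\{\mathcal H^{d-1}(\Sigma_1\setminus A^r)+\tau(r)\}\longrightarrow0.$$

Now let $k=2$. We first localize $D^2$, and then handle the region where the denominator in (1) is small.

#### 2.6.1 The squared norm

The unit vectors along which $\mu$ has zero projection form a closed set. It contains $n_x$ for a dense set of $x\in\Sigma_1$, and hence for all $x\in\Sigma_1$. Every extreme unit normal of a normal cone is a limit of such normals [9, Theorem 25.6]. Thus $\mu$ has zero projection along $n_1$ and $n_2$ at each $x\in\Sigma_2$.

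Fix such an $x$, and write $z_i=n_i\cdot z$, $t_i=n_i\cdot t$ and $\chi(z_i,t_i)=\mathbf 1_{z_i\ge t_i}-\mathbf 1_{0\ge t_i}$. The vanishing projections give
$$(S_P-S_{P_0})(x,t)=\int\chi(z_1,t_1)\chi(z_2,t_2)\,d\mu(z).\tag{7}$$
With $v=z-w$ and $dt=dt_1dt_2/\sin\alpha_x$, it follows that
$$\int_{L_x}(S_P-S_{P_0})^2dt=\frac1{4\sin\alpha_x}\iint\prod_{i=1}^2\big(|z_i|+|w_i|-|v_i|\big)\,d\mu(z)\,d\mu(w).$$
Each term of the product other than $|v_1v_2|$ depends on one of $z,w$ through at most one coordinate, and so integrates to zero. For the same reason $v_1v_2$ integrates to zero. Therefore
$$\int_{L_x}(S_P-S_{P_0})^2dt=\iint\theta_x(z-w)\,d\mu(z)\,d\mu(w).\tag{8}$$

On the other hand, $\|D\|_2^2=\iint|K\cap(K+b(z-w))|\,d\mu\,d\mu$. The first two terms in Lemma 2.5 integrate to zero. That lemma, (8) and $\tau(R)\to0$ give, uniformly in $P$,
$$b^{-2}\|D\|_2^2\longrightarrow\int_{\mathcal E_2}(S_P-S_{P_0})^2\,dm_2 .$$
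Subtracting the window limit of Lemma 2.3 yields
$$\limsup_{b\downarrow0}\ \sup_P\ b^{-2}\int_{\mathbb R^d\setminus W_{r,b}}D^2\le\kappa_r:=\sup_P\int_{\mathcal E_2\setminus\mathcal W_r}(S_P-S_{P_0})^2\,dm_2.\tag{9}$$

We claim that $\kappa_r\to0$. By (5) and (8), the integral over each fibre $L_x$ is at most $C\alpha_x$. The product in (7) has $L^1(dt)$ norm at most $|z|^2/\sin\alpha_x$ and vanishes for $|t|>2|z|/\sin\alpha_x$. Since $|S_P-S_{P_0}|\le1$, the part $|t|>r$ of the fibre contributes at most $\tau(\frac r2\sin\alpha_x)/\sin\alpha_x$. Dominated convergence in $x$ proves the claim.

#### 2.6.2 The region of small density

**Lemma 2.6.** *If $0<\eta\le1$ and $bR\le1/2$, then*
$$\int_{\{V\le\eta\}}|D|\le Cb^2\{R^2\sqrt\eta+\tau(R)\}.$$

*Proof.* If $y\notin2K$ and $y-bz\in K$, then $b|z|>1$. The complement of $2K$ thus contributes at most $Cb^2\tau(R)$.

Inside $2K$ use coordinates $y=sx$, with $x\in\Sigma_1$ and $0<s\le2$. Their volume element is at most $C\,ds\,d\mathcal H^{d-1}(x)$. Let $g$ be the gauge of $K$, which is $1$-Lipschitz. Put $a_x=\nabla g(x)$, a multiple of $n_x$, and
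$$\beta(x,w)=g(x+w)-g(x)-a_x\cdot w\ge0,\qquad E(v)=\{sx\in2K:\ s-a_x\cdot v\le1<g(sx-v)\}.$$
Membership in $E(v)$ means that $sx-v$ lies in the supporting halfspace at $x$ but not in $K$.

We first bound $E(v)$. If $|v|\le1/2$ and $sx\in E(v)$, then $s\ge1/2$. Homogeneity and convexity give
$$1<g(sx-v)=s-a_x\cdot v+s\beta(x,-v/s)\le s-a_x\cdot v+\tfrac12\beta(x,-2v).$$
The section of $E(v)$ over $x$ therefore has length at most $\omega(x,2|v|)$, where $\omega(x,h)=\sup_{|w|\le h}\beta(x,w)$.

Write $\Delta_wg(y)=g(y+w)+g(y-w)-2g(y)$. Enclosing the ball in a cross-polytope gives $\omega(x,h)\le\sum_i\Delta_{\sqrt d\,he_i}g(x)$. For $s\le1$ we have $\Delta_wg(sx)=s\Delta_{w/s}g(x)\ge\Delta_wg(x)$. On each line parallel to $w$, the integral of $\Delta_wg$ is at most $2|w|^2$, since $g$ is convex and $1$-Lipschitz. Hence
$$\int_{\Sigma_1}\Delta_wg\,d\mathcal H^{d-1}\le d\int_K\Delta_wg\le C|w|^2,\qquad\int_{\Sigma_1}\omega(x,h)\,d\mathcal H^{d-1}\le Ch^2.\tag{10}$$
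In particular $|E(v)|\le C|v|^2$. This also holds for $|v|>1/2$, because $E(v)\subset2K$.

At $y=sx$ set
$$F=\nu\{z:y\in E(bz)\},\qquad G=\nu\{z:s-ba_x\cdot z\le1\}=V+F.$$
The halfspace defining $G$ has $\mu$-measure zero, so $|D|\le F$. Suppose that $V\le\eta$. If $G>2\sqrt\eta$, then $F>\sqrt\eta$ and $|D|\le\eta\le\sqrt\eta\,F$. If $G\le2\sqrt\eta$, then every $z$ counted by $F$ belongs to
$$J_x=\big\{z:\nu\{w:a_x\cdot w\ge a_x\cdot z\}\le2\sqrt\eta\big\}.$$
This set does not depend on $s$, and $\nu(J_x)\le2\sqrt\eta$. In both cases,
$$|D(y)|\le\int\mathbf 1_{E(bz)}(y)\big(\sqrt\eta+\mathbf 1_{J_x}(z)\big)\,d\nu(z).$$
For $|z|\le R$, integrate first in $s$ and then in $z$. The result is at most $4\sqrt\eta\,\omega(x,2bR)$, to which (10) applies. For $|z|>R$, use $|E(bz)|\le Cb^2|z|^2$. □

By (1), we have $\mathfrak h\le D^2/\eta+|D|\mathbf 1_{V\le\eta}$. Equation (9) and Lemma 2.6 give
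$$\epsilon_r\le\kappa_r/\eta+C\{R^2\sqrt\eta+\tau(R)\}.$$
Send $r\to\infty$, then $\eta\downarrow0$, then $R\to\infty$. This proves (2) and completes the proof of Theorem 2.1.

## 3 Curved polytopes at every order

When the faces are smooth, curvature produces correction terms along each stratum of codimension below $k$. Compactness of $K$ forces the noise to satisfy additional moment identities on these strata. The identities remove enough corrections for the tangent-cone formula to hold at every order.

### 3.1 Results

A *curved polytope* is a nonempty compact set $K$ that coincides, near each of its points, with the image of a full-dimensional convex polyhedral cone under a local $C^\infty$ diffeomorphism. Examples include polytopes, smooth bounded domains, transversal intersections of such domains, and products and diffeomorphic images of these sets. The set need not be convex, and its corners need not be simple.

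**Theorem 3.1.** *Let $K$ be a curved polytope and $1\le k\le d$. Let $\mathcal P$ be a family of noise laws that agree pairwise below order $k$. Suppose that the differences $P-P_0$, for some $P_0\in\mathcal P$, have densities in a bounded subset of the Schwartz space. Then conclusions (i) and (ii) of Theorem 2.1 hold.*

The reference law $P_0$ is arbitrary. Every $\xi\in\mathbb R^d$ belongs to $L_x$ at a point where $\xi\cdot x$ is maximal on $K$. Consequently any two distinct laws with a Schwartz difference have a first order $k$ of disagreement, and $H^2\sim I_kb^k$ with $I_k>0$.

Brosse and Dalalyan [2] prove two-term expansions of a Gaussian-smoothed density near the strata of a manifold with corners. Here we need the cancellation of such terms between two laws, up to an order that grows with $k$. Two devices come from microlocal analysis: the tangency of a Hamiltonian field to a Lagrangian on which the Hamiltonian vanishes, and the midpoint substitution of the Weyl calculus [10]. We select active faces with Hoffman's bound, as in [1].

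Write $u$ for the density of $P-P_0$. Cover $K$ by the half-size interiors of finitely many charts $\Phi$, each with a model cone $\Gamma$. By shrinking a chart and interpolating with its linear part, we may take $\Phi$ to be a bi-Lipschitz diffeomorphism of $\mathbb R^d$ with bounded derivatives of all positive orders. The identity $K=\Phi(\Gamma)$ is used only inside the chart.

### 3.2 Extra vanishing on the lower strata

Put $\mathcal Z_j=\bigcup_{x\in\Sigma_j}L_x$, so that $\mathcal Z_0=\{0\}$. By continuity, the agreement hypothesis says that $\widehat u=0$ on $\mathcal Z_j$ for $j<k$.

**Lemma 3.2.** *If $j+|\alpha|<k$, then $\partial^\alpha\widehat u=0$ on $\mathcal Z_j$.*

*Proof.* By induction on $|\alpha|$, it suffices to show that a smooth real function $f$ vanishing on $\mathcal Z_j\cup\mathcal Z_{j+1}$ has zero gradient on $\mathcal Z_j$. Let $\Lambda$ be the closure of $\{(x,\xi):x\in\Sigma_j,\ \xi\in L_x\}$. We prove that $\Lambda$ is invariant under the Hamiltonian flow of $f$,
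$$(x,\xi)\longmapsto(x+\sigma\nabla f(\xi),\xi),\qquad\sigma\ge0.$$

Use the canonical coordinates $x=\Phi(w)$ and $\xi=D\Phi(w)^{-\top}\vartheta$, and let $\tilde f(w,\vartheta)=f(\xi)$. The vector field becomes $(\partial_\vartheta\tilde f,-\partial_w\tilde f)$. The set $\Lambda$ becomes the union of the polyhedra $G\times G^\perp$, where $G$ runs over the codimension-$j$ faces of $\Gamma$.

The function $\tilde f$ vanishes on $G\times G^\perp$. On this set, therefore, $\partial_\vartheta\tilde f\in\operatorname{span}G$ and $\partial_w\tilde f\in G^\perp$. If $w$ lies in a facet $G'$ of $G$, then $\tilde f(w,\cdot)$ also vanishes on $G'^\perp\supset G^\perp$, so $\partial_\vartheta\tilde f\in\operatorname{span}G'$. The field thus belongs to the tangent cone of $G\times G^\perp$ at each of its points.

A closed set is forward invariant under a locally Lipschitz field $X$ if $\operatorname{dist}(p+\sigma X(p),\Lambda)=o(\sigma)$ as $\sigma\downarrow0$ at every $p\in\Lambda$ [11]. Hence $x+\sigma\nabla f(\xi)\in K$ for all $\sigma\ge0$ and $(x,\xi)\in\Lambda$. Since $K$ is bounded, $\nabla f(\xi)=0$. □

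### 3.3 The estimate in a curved wedge

Let $G$ be a face of $\Gamma$ of codimension $j<k$, and let $\Gamma_G$ be the cone defined by the facets containing $G$. For $p\in G$ inside the chart, $t\in\mathbb R^d$ and $y=\Phi(p+bt)$, set
$$\Omega_b=\{z:y-bz\in\Phi(\Gamma_G)\},\qquad F(b)=\int_{\Omega_b}u,\qquad\widetilde V=\int_{\Omega_b}|u|.$$
Put $m=k-j$, $m'=\lceil2m/3\rceil$ and $n=2k$. Then $m+1\le2m'\le n$.

**Lemma 3.3.** *For $0<b\le1$, we have $|F(b)|\le C\langle t\rangle^n\big(b^{m'}\widetilde V^{1/2}+b^n\big)$.*

*Proof.* Let $J=|\det D\Phi|$. The substitution $y-bz=\Phi(p+bw)$ gives
$$F(b)=\int_{\Gamma_G}u(Z_b)J(p+bw)\,dw,\qquad Z_b=\frac{\Phi(p+bt)-\Phi(p+bw)}b.$$
The function $Z_b$ is smooth down to $b=0$. It satisfies $|Z_b|\asymp|t-w|$ and $|\partial_b^iZ_b|\le C_i(|t|+|t-w|)^i|t-w|$. Thus, for $0\le b\le1$,
$$|F^{(i)}(b)|\le C_i\langle t\rangle^i\sum_{|\alpha|\le i}\int_{\Gamma_G}\langle t-w\rangle^{2i}|\partial^\alpha u(Z_b)|\,dw\le C_i'\langle t\rangle^i.\tag{11}$$

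*The first Taylor coefficients vanish.* Choose coordinates with $\operatorname{span}G=\mathbb R^{d-j}\times\{0\}$, and write $t=(t',t'')$ and $w=(w',w'')$. The cone $\Gamma_G$ restricts only $w''$. Integrate $F$ in $p$ against a test function $\psi$ supported in the relative interior of $G$, inside the chart. Substitute $h=t'-w'$ and $c=p+bt'-bh/2$. The integral becomes
$$\iiint\psi(c-bt'+bh/2)\,J(c-bh/2,bw'')\,u\Big(\frac{\Phi(c+bh/2,bt'')-\Phi(c-bh/2,bw'')}b\Big)\,dh\,dc\,dw''.$$

In the argument of $u$, the coefficient of $b^i$ is a polynomial in $h$ of degree at most $i+1$. For $i=1$ the quadratic terms in $h$ cancel. The degree is therefore at most $3i/2$ for every $i\ge1$. The coefficients of $b^i$ in $\psi$ and $J$ have degree at most $i$. Consequently the coefficient of $b^i$ in the triple integral is a superposition of integrals
$$\int h^\beta(\partial^\alpha u)(Ah+v)\,dh,\qquad|\beta|\le3i/2,$$
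where $Ah=D\Phi(c,0)(h,0)$ parametrizes $L_x^\perp$ at $x=\Phi(c,0)\in\Sigma_j$.

By Lemma 3.2, the product of $u$ with any polynomial of degree less than $m$ has zero projection onto $L_x$. Hence $\int h^\beta u(Ah+v)\,dh=0$ for all $v\in\mathbb R^d$ when $|\beta|<m$. Differentiation in $v$ gives the same for $\partial^\alpha u$. As $\psi$ is arbitrary, $F^{(i)}(0)=0$ for $i<m'$. Continuity extends this to the relative boundary of $G$.

*The derivatives are small when $\widetilde V$ is small.* The set $\Omega_b$ is a uniformly bi-Lipschitz image of $\Gamma_G$. For $z\in\Omega_b$ and $\delta\le2$, its intersection with $B(z,\delta)$ contains a ball of radius comparable to $\delta$. Compare $u$ on this ball with its Taylor polynomial of degree $M-1$ at $z$. Equivalence of norms on polynomials gives, for $|\alpha|<M$,
$$\delta^{|\alpha|}|\partial^\alpha u(z)|\le C_M\big(\delta^{-d}\widetilde V+\delta^M\big).$$
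Take $\delta=\widetilde V^{1/(M+d)}$ with $M$ large, or let $\delta\downarrow0$ if $\widetilde V=0$. We get $|\partial^\alpha u|\le C\widetilde V^{3/4}$ on $\Omega_b$ for $|\alpha|\le n$. Interpolation with the Schwartz decay bounds these derivatives by $\widetilde V^{1/2}$ times a rapidly decreasing function. Since $Z_b\in\Omega_b$, equation (11) gives $|F^{(i)}(b)|\le C\langle t\rangle^i\widetilde V^{1/2}$ for $i\le n$ at the given scale $b$.

Expand $F^{(m')}$ about this value of $b$, bounding the remainder by (11) with $i=n$. This yields
$$\sup_{[0,b]}|F^{(m')}|\le C\langle t\rangle^n\big(\widetilde V^{1/2}+b^{n-m'}\big).$$
Finally $|F(b)|\le b^{m'}\sup_{[0,b]}|F^{(m')}|$ by the vanishing at zero. □

### 3.4 Localization by the active faces

The family $\mathcal P$ is tight, so it suffices to prove (4). Points at distance more than one from $K$ contribute at most $|K|\int_{|z|>1/b}|u|=o(b^k)$. For the remaining points put
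$$\varrho=b^{-1}\operatorname{dist}(y,\overline\Sigma_k),\qquad R=\min(c_0\varrho,\,b^{-\epsilon}),\qquad\epsilon=\frac1{10k},$$
with a small constant $c_0>0$. Take $\varrho=\infty$ if $\Sigma_k$ is empty. We consider $\varrho>T$, and fix an integer $M>k/\epsilon$.

If $\operatorname{dist}(y,K)>Rb$, then $\mathfrak h\le V\le CR^{-M}$. Otherwise $y=\Phi(w)$ in one of the charts. Let $L$ be the Lipschitz constant of $\Phi^{-1}$, and normalize the facet inequalities of $\Gamma$ by unit normals. Select those whose slack at $w$ is at most $LRb$, and let $G$ be the face where all of them are equalities.

Hoffman's theorem [12] bounds the distance to a fixed nonempty polyhedron by a constant times the largest violation of its constraints. It gives $p\in G$ with $|w-p|\le CRb$. If $c_0$ is small, the codimension $j$ of $G$ is less than $k$. Otherwise $\Phi(p)\in\overline\Sigma_k$, contrary to the definition of $\varrho$.

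The sets $K$ and $\Phi(\Gamma_G)$ coincide on $B(y,Rb)$, so $|D-F|+|V-\widetilde V|\le CR^{-M}$. Apply Lemma 3.3 with $|t|\le Cb^{-\epsilon}$ and put $\kappa=b^{m'-n\epsilon}$. We obtain
$$|D|\le C\kappa V^{1/2}+C(\kappa^2+R^{-M}).$$
Use $\mathfrak h\le D^2/V$ when the first term is the larger, and $\mathfrak h\le|D|$ otherwise. In both cases $\mathfrak h\le C(\kappa^2+R^{-M})$.

The points assigned to codimension $j$ lie within $Cb^{1-\epsilon}$ of $\overline\Sigma_j$. They occupy volume $O(b^{j(1-\epsilon)})$. Since $j+2m'\ge k+1$, the terms $\kappa^2$ contribute $O(b^{k+1-5k\epsilon})=o(b^k)$. A tube of bounded radius $\delta$ about $\overline\Sigma_k$ has volume $O(\delta^k)$, so the terms $R^{-M}$ contribute at most $C(b^{\epsilon M}+b^kT^{k-M})$. All constants depend on only finitely many Schwartz seminorms of $u$. This proves (4) and Theorem 3.1.

## 4 Fractional orders at convex bodies

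A convex boundary can lose smoothness along a codimension-two set on which its tangent cones remain halfspaces. Such a set is invisible to the strata $\Sigma_j$, but it carries information about the noise. Its strength can be tuned to any exponent above two.

### 4.1 Results

**Theorem 4.1.** *Let $d\ge3$ and $2<\gamma\le d$. There are a convex body $K\subset\mathbb R^d$ and noise laws $P,Q$ that agree below order $d$, with*
$$H^2(q_{b,P},q_{b,Q})\asymp b^\gamma\qquad(b\downarrow0).$$
*The laws have smooth positive densities, finite $d$th moments and a Schwartz difference.*

Taking $\gamma<k$ shows that Theorem 2.1 cannot hold for all convex bodies at any order $3\le k\le d$. It also shows that Theorem 3.1 fails if smooth faces are replaced by convex $C^1$ faces.

**Corollary 4.2.** *Let $d\ge2$. As $K$ ranges over convex bodies and $P\ne Q$ over laws with finite second moments, the exponents $\gamma$ for which $H^2=b^{\gamma+o(1)}$ are exactly $\{1\}\cup[2,d]$.*

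*Proof.* If $I_1>0$, Theorem 2.1 gives $\gamma=1$. Otherwise the laws agree below order two, and it gives $H^2=O(b^2)$. Theorem 2.2 gives $\gamma\le d$. The values $1$ and $2$ occur at polytopes by [1, Proposition 3.2], and Theorem 4.1 supplies the rest. □

### 4.2 A box with one bent facet

Put $s=\gamma/2>1$ and $X=[-1,1]^{d-1}$. Define
$$f(x')=\varepsilon(x_1+\dots+x_{d-1})_+^s,\qquad K=\{x:x'\in X,\ f(x')\le x_d\le1\}.$$
Choose $\varepsilon>0$ so that $f\le1/2$ and $|\partial_if|\le1/4$ on $2X$.

Let $Q$ have density $p_0$ proportional to $\langle z\rangle^{-2d-1}$, and let $P$ have density $p_0+u$. Here $u$ is a real Schwartz function with $|u|\le p_0/2$. Its transform is supported in the balls of radius $1/4$ about $\pm(1,\dots,1)$ and is nonzero at their centers. In particular,
$$\widehat u=0\text{ near }e_d^\perp\text{ and near }(e_i+ce_d)^\perp,\qquad i<d,\quad|c|\le1/4.\tag{12}$$

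Suppose $\dim L_x<d$. If neither the top nor the bottom constraint is active at $x$, then $L_x\subset e_d^\perp$. Otherwise $|x_i|<1$ for some $i<d$, and $L_x$ is orthogonal to $e_i$ or to $e_i+\partial_if(x')e_d$. By (12), the laws agree below order $d$.

Write $u=\partial_dv$, where $v$ is Schwartz and also satisfies (12). With $\mu=P-Q$, integration in the last coordinate gives $D=B_f-B_1$, where
$$B_f(y)=\int_{y'-bw\in X}v\Big(w,\frac{y_d-f(y'-bw)}b\Big)\,dw$$
and $B_1$ is defined with the constant one in place of $f$.

### 4.3 The upper bound

Points with $y'\notin2X$ contribute $O(b^d)$, by the decay of $u$. For $y'\in2X$ put
$$\varrho=\frac{y_1+\dots+y_{d-1}}b,\quad\zeta=\frac{y_d-f(y')}b,\quad\Delta=\frac{\operatorname{dist}(y',X)}b,\quad R=\max_{i<d}\frac{\big||y_i|-1\big|}b.$$
The last argument of $v$ is $\zeta+\nabla f(y')\cdot w-e(w)$, with $|e(w)|\le Cb^\delta\langle w\rangle^s$ and $\delta=\min(s-1,1)$.

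For each integer $n>s$ there is a polynomial $p(w)$, depending on $y'$ and $b$, such that
$$|e(w)-p(w)|\le C_nb^{s-1}\langle\varrho\rangle^{s-n}\langle w\rangle^n.$$
To see this, note that $f(y'-bw)/b=\varepsilon b^{s-1}(\varrho-\sum_iw_i)_+^s$. If $|\varrho|<1$, approximate this function by zero. Otherwise use its Taylor polynomial of degree $n-1$ at $w=0$. Taylor's formula gives the bound when $|\sum_iw_i|\le|\varrho|/2$, and each term satisfies it separately elsewhere.

Fix $n\ge\max(s+1,d/\delta)$. Expand $v$ in powers of $e$ and then replace $e$ by $p$. The integrand of $B_f$ equals
$$\Pi(w)=\sum_{l<n}\frac{(-p(w))^l}{l!}\,\partial_d^lv\big(w,\zeta+\nabla f(y')\cdot w\big)$$
up to an error at most $C_M(b^{s-1}\langle\varrho\rangle^{-1}+b^d)\langle w\rangle^{-M}\langle\zeta\rangle^{-M}$, for every $M$. Also $|\Pi|\le C_M\langle w\rangle^{-M}\langle\zeta\rangle^{-M}$.

By (12), $\int_{\mathbb R}\Pi\,dw_i=0$ for every $i<d$. Take the index $i$ that attains $R$. Either the interval of integration in $w_i$ or its complement lies in $\{|w_i|\ge R\}$. The integral of $\Pi$ over the domain is therefore rapidly decreasing in $R$ and $\zeta$. Moreover $\Delta\le CR$, and $|w|\ge\Delta$ on the domain. Hence
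$$|B_f(y)|\le C_M\langle\zeta\rangle^{-M}\langle\Delta\rangle^{-M}\big(b^{s-1}\langle\varrho\rangle^{-1}+b^d+\langle R\rangle^{-d}\big).\tag{13}$$
The same estimate holds for $B_1$, with $\zeta=(y_d-1)/b$ and without the first term.

The body $K$ has volume at least $cb^d$ within distance $b$ of each of its points. Thus $q_{b,Q}(y)\ge c\langle\operatorname{dist}(y,K)/b\rangle^{-2d-1}$. Since $\operatorname{dist}(y,K)/b\le C(|\zeta|+\Delta)$, the prefactor in (13) absorbs this weight. Integrating $D^2/q_{b,Q}$ gives
$$H^2\le Cb^d+Cb\int_{2X}\big(b^{2s-2}\langle\varrho\rangle^{-2}+b^{2d}+\langle R\rangle^{-2d}\big)\,dy'\le C(b^{2s}+b^d)\le C'b^\gamma .$$

### 4.4 The matching lower bound

Take $y'\in\frac12X$ with $\varrho$ and $y_d/b$ bounded. Up to errors smaller than every power of $b$, the term $B_1$ vanishes and the domain of $B_f$ is $\mathbb R^{d-1}$. By (12), $\int v(w,\cdot)\,dw=0$. A first-order expansion gives
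$$D(y)=-\varepsilon b^{s-1}\{\Psi(\varrho,y_d/b)+o(1)\},\qquad\Psi(\varrho,\zeta)=\int\Big(\varrho-\sum_iw_i\Big)_+^su(w,\zeta)\,dw.$$
The Fourier transform of $\Psi$ at $(\lambda,\xi_d)$ is a nonzero multiple of $(i\lambda)^{-s-1}\widehat u(\lambda,\dots,\lambda,\xi_d)$. It does not vanish at $(1,1)$, so the continuous function $\Psi$ is bounded away from zero on some rectangle.

The corresponding points $y$ occupy volume of order $b^2$. Both densities are at most $|K|^{-1}$, and therefore $H^2\ge c\|D\|_2^2\ge c'b^{2s}$. This proves Theorem 4.1.

### 4.5 A Gaussian example

The polytope formula can fail even for Gaussian noise. Take
$$K=\{(x,y)\in\mathbb R^3\times\mathbb R^3:|x|+|y|\le1\}$$
and centered Gaussian laws with covariances $\operatorname{diag}(2I,I)$ and $\operatorname{diag}(I,2I)$. Both have variance $3/2$ along each normal at a point of $\Sigma_1$. All other boundary points lie in $\Sigma_4$. The laws thus agree below order four.

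The expectations of $|x|^2-|y|^2$ under the two observation laws differ by $6b^2$. Outside the shell of width $b^{1/2}$ about $\partial K$, the contribution to this difference is smaller than every power of $b$. Cauchy–Schwarz on the shell gives $b^2\le Cb^{1/4}\|D\|_2$. Hence $H^2\ge cb^{7/2}$, and $b^{-4}H^2\to\infty$.
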